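# Following one wave packet: An elementary proof that quantum dynamics on data finds geodesics

Claude

*Autonomous unpublished manuscript*

**Kumar and Sarovar showed that a coherent state of wavelength $h$, propagated by the square root of a graph Laplacian on random samples of a manifold, has its mean position within $O(h)$ of a geodesic. Their proof rests on pseudodifferential calculus, Egorov's theorem, the FBI transform and a convergence theory for propagators. We give a self-contained proof that uses none of these. We write down the travelling wave packet by solving linear ordinary differential equations, and compare it with the matrix dynamics by a maximum principle. The proof covers all four versions of their algorithm. It needs fewer samples, applies on any bounded time interval, and treats all initial points and directions on a single event.**

Light follows geodesics, although the equation that governs it is linear. Kumar and Sarovar [1] turned this fact into a method of data analysis. From $N$ samples of a $\nu$-dimensional manifold they build a graph Laplacian $L$ at scale $\epsilon=h^{2+\alpha}$, with $\alpha\ge1$. They apply $e^{-it\sqrt L}$ to a Gaussian packet of wavelength $h$ and return the sample closest to its mean position. Their main theorem, Proposition 2 of their supplement, says that with high probability this sample is within $O(h)$ of the point reached by the geodesic at time $t$.

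Their proof is a perturbation of the results of [2], where more than sixty pages develop the semiclassical analysis of graph Laplacians and transfer it to finite samples. Yet the algorithm follows a single packet. Can the proof do the same?

The real line suggests that it can. With the kernel $k(s)=e^{-s}$ and a uniform continuum of samples, $\sqrt L$ multiplies $e^{ix/h}$ by
$$
\Big(\tfrac4\epsilon\big(1-e^{-\epsilon/4h^2}\big)\Big)^{1/2}=\frac1h-\frac{\epsilon}{16h^3}+\cdots .
$$
The correction is bounded when $\epsilon\le h^3$, so the graph should do little more than rotate the phase of the packet. We prove this on a sampled manifold in three steps.

1. On functions of wavelength $h$, Taylor's formula and Bernstein's inequality replace $L$ by a differential operator $\mathcal L$.
2. A Gaussian times a polynomial, centered on the geodesic, solves $(\partial_t^2+\mathcal L)w=0$ to any desired order.
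3. The matrix $\sqrt L$ is itself a graph Laplacian. Its maximum principle shows that $w$ nearly solves $i\partial_tw=\sqrt L\,w$, so we never approximate the square root of an operator.

The mean is then accurate to $O(h)$ because a Gaussian is even. The sample requirement is $Nh^{\gamma}\gg\log N$ with $\gamma=(2+\alpha)(\nu+3)$. For a surface and $\alpha=1$ the exponent is $15$, compared with $35$ in [1].

Two statements in [1] need qualification. Its Proposition 2 is printed with the bound "$<h$", while its proof and the main text give $O(h)$. We prove $O(h)$ and show that the constant cannot always be $1$. The main text also says informally that the discrete and continuum waves agree uniformly to $O(h)$. This is false in general, and we prove a corrected form.

# Supplementary material

## I. OVERVIEW OF SUPPLEMENTARY MATERIALS

Section II describes the algorithm, states the main result as Proposition 1, and proves it through four lemmas. Beyond calculus and linear algebra, it uses only Bernstein's inequality and Fermi coordinates along a geodesic. Section III addresses the two qualifications above and is not needed for Proposition 1. Section IV discusses earlier work and the origins of the techniques.

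## II. METHODS AND THEORY

### II.A. Notation

Let $\mathcal M\subset\mathbb R^n$ be a smooth, compact, boundaryless submanifold of dimension $\nu$. Write $d_g$ for its geodesic distance, $\Delta\ge0$ for its Laplace–Beltrami operator, and $\Pi_x$ for the orthogonal projection onto $T_x\mathcal M$. At short range $d_g$ is comparable to Euclidean distance. The samples $v_1,\dots,v_N$ are independent, with a smooth positive density $\mathsf p$. Given a unit vector $\xi\in T_{x_0}\mathcal M$, put $x_t=\exp_{x_0}(t\xi)$.

Fix $\alpha\ge1$ and $T>0$. Let $h$ be small, let $\epsilon\asymp h^{2+\alpha}$, and set
$$
r=\sqrt\epsilon,\qquad \tau=\sqrt h,\qquad \eta=r^{\nu/2+3},\qquad \gamma=(2+\alpha)(\nu+3).
$$
Fix an even integer $m\ge\gamma$. Then
$$
r/h\lesssim\tau,\qquad r/\tau\lesssim h,\qquad \tau^m\lesssim\eta,\qquad r^\nu\eta^2\asymp h^\gamma. \tag{1}
$$
Constants may depend on $\mathcal M$, $\mathsf p$ and anything declared fixed. They do not depend on $h$, $N$, the samples, $(x_0,\xi)$ or $t\in[-T,T]$.

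A function $f$ on $\mathcal M$ is *regular* if $\|f\|_{C^j}\lesssim h^{-j}$ for $0\le j\le m$. Matrices act on functions through their values at the samples.

### II.B. Data-driven quantum dynamics

#### II.B.1. Propagator

Fix $\lambda\ge0$ and a measurable kernel $0\le k(s)\le Ce^{-cs}$ that is not almost everywhere zero. Put $c_j=\int_{\mathbb R^\nu}k(|z|^2)z_1^j\,dz$ and
$$
k_{jl}=k\big(|v_j-v_l|^2/\epsilon\big),\qquad \sigma_j=\sum_lk_{jl},\qquad W_{jl}=\frac{k_{jl}}{(\sigma_j\sigma_l)^\lambda}.
$$
The argument of $k$ is scaled as in the main text of [1] and in [2]. Let $P$ be $W$ with its rows normalized to sum to one, and define
$$
L=\Omega^2(I-P),\qquad \Omega^2=\frac{2c_0}{c_2\epsilon},\qquad u(t)=e^{-it\sqrt L}\psi .
$$
Let $\pi$ be the probability vector proportional to the row sums of $W$, and write $\|f\|_2^2=\sum_j\pi_j|f(v_j)|^2$. For this norm $P$ is a self-adjoint contraction, so $L\ge0$ and $e^{-it\sqrt L}$ is unitary. The norm $\|\cdot\|_\infty$ is the maximum over the samples.

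#### II.B.2. Initial states

We call $\psi$ a *coherent state at $(x_0,\xi)$* if $\psi=e^{i\phi/h}$ on a ball of fixed radius about $x_0$ and $|\psi|\le e^{-c/h}$ elsewhere. The phase must have fixed bounds on its derivatives of each order, and satisfy
$$
\phi(x_0)=0,\qquad |\nabla\phi(x_0)-\xi|\le Ch,\qquad \operatorname{Im}\phi(x)\ge c|x-x_0|^2. \tag{2}
$$
It may depend on $h$ and on the samples.

Some versions of the algorithm use local principal component analysis (LPCA). Fix a bounded measurable $K_{\rm PCA}\ge0$, supported in $[0,1]$ and not almost everywhere zero. At a sample $x$, LPCA with radius $\rho$ forms
$$
\Xi=\frac1{N\rho^{\nu+2}}\sum_lK_{\rm PCA}\big(|v_l-x|/\rho\big)\,(v_l-x)(v_l-x)^{\mathsf T}.
$$
It returns the matrix $\breve O$ whose rows are the leading orthonormal eigenvectors of $\Xi$. It stops at the first ratio of consecutive eigenvalues that exceeds a fixed threshold greater than $1$, or after $\nu$ vectors if $\nu$ is known.

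The matrix $\breve O$ serves as a coordinate map on $\mathcal N_x=\{y\in\mathcal M:|y-x|^2\le\delta_{\rm PCA}\}$. As is implicit in [1], we fix $\delta_{\rm PCA}$ so that tangent projection gives coordinates there:
$$
|\Pi_x(y-y')|\ge c|y-y'|\qquad(x\in\mathcal M,\ y,y'\in\mathcal N_x). \tag{3}
$$
Every sufficiently small $\delta_{\rm PCA}$ has this property.

There are two ways to prepare a state at a sample $x_0$.

* **Extrinsic.** Choose $v'$ among a fixed number of nearest neighbors of $x_0$, and put $p_0=(v'-x_0)/|v'-x_0|$. Take $\psi=e^{i\phi/h}$ with $\phi(x)=p_0\cdot(x-x_0)+\frac i2|x-x_0|^2$. Here $\xi$ is the direction of the shortest geodesic from $x_0$ to $v'$.
* **LPCA.** Run LPCA at $x_0$ with $\rho^2\lesssim h$, and choose a unit vector $p_0$. Take $\psi=e^{i\phi/h}$ on $\mathcal N_{x_0}$ and $\psi=0$ elsewhere, with $\phi(x)=p_0\cdot\breve O(x-x_0)+\frac i2|\breve O(x-x_0)|^2$. Here $\xi$ is the direction of $\Pi_{x_0}\breve O^{\mathsf T}p_0$.

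#### II.B.3. Measurements

Let $q_j=|u(t,v_j)|^2/\sum_l|u(t,v_l)|^2$. The output $\check x_t$ is one of the following samples, with ties broken arbitrarily.

* **Extrinsic mean.** The sample nearest to $\sum_jq_jv_j$.
* **Maximum.** The sample $\hat x_t$ at which $q$ is largest.
* **LPCA mean.** Run LPCA at $\hat x_t$, possibly with new parameters. Take the sample $v\in\mathcal N_{\hat x_t}$ for which $\breve Ov$ is nearest to $\sum_{v_j\in\mathcal N_{\hat x_t}}q_j\breve Ov_j$.

**Proposition 1.** *There are $h_0,\rho_0>0$ such that, for $h\le h_0$, the following holds outside an event of probability at most $CNe^{-cNh^\gamma}$. Each LPCA radius $\rho\le\rho_0$ that is used adds $CNe^{-cN\rho^\nu}$ to this probability.*

*Both preparations give coherent states. For every coherent state, every $|t|\le T$ and every $b\in C^2(\mathcal M)$,*
$$
\Big|\sum_jq_j\,b(v_j)-b(x_t)\Big|\lesssim h\|b\|_{C^2}, \tag{4}
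$$
*and each of the three measurements satisfies $d_g(\check x_t,x_t)\lesssim h$.*

This contains all four cases of Proposition 2 of [1]. There one assumes $h\gtrsim N^{-1/\gamma_0}$ or $h\gtrsim N^{-1/\gamma_1}$, with
$$
\gamma_0,\gamma_1\ \ge\ (2+\alpha)(5\nu/2+4)+2(\nu+2)\ >\ \tfrac32\gamma .
$$
Either assumption gives $Nh^\gamma\gtrsim N^{1/3}$. The radius prescribed there for the LPCA state, $\rho^{\nu+2}\asymp h^{\gamma_1}$, satisfies $\rho^2\lesssim h$ and $N\rho^\nu\gtrsim N^{2/(\nu+2)}$.

### II.C. From the samples to a differential operator

Partition $\mathcal M$ into the Voronoi cells of a maximal $r$-separated set. Each cell has diameter at most $2r$ and volume $\asymp r^\nu$. All the probability in the paper is in the next lemma.

**Lemma 1.** *Outside an event with the probability stated in Proposition 1, the following hold.*

1. *For every sample $x$ and every multi-index $\beta\in\mathbb N_0^n$ with $|\beta|\le m$, the function $F(y)=k(|y-x|^2/\epsilon)\,((y-x)/r)^\beta$ satisfies $\frac1N\sum_lF(v_l)=\int F\mathsf p+O(\eta r^\nu)$.*
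2. *Each cell $V$ contains $(1+O(\eta))N\int_V\mathsf p$ samples.*
3. *At every sample $x$, LPCA returns $\nu$ vectors, and $\|\breve O^{\mathsf T}\breve O-\Pi_x\|\lesssim\rho$.*

*Proof.* We may assume that $Nr^\nu\eta^2$ and $N\rho^\nu$ exceed a large constant, since otherwise the probability bound is trivial. If $|F|\lesssim1$ and $\int|F|\lesssim s^\nu$, then $F(v_1)$ has variance $O(s^\nu)$, and Bernstein's inequality gives
$$
\Pr\Big[\Big|\frac1N\sum_lF(v_l)-\int F\mathsf p\Big|>\delta s^\nu\Big]\le2e^{-cNs^\nu\delta^2}\qquad(0<\delta\le1).
$$
When $F$ is centered at a sample, we condition on that sample. Removing it changes the average by $O(1/N)$, which is negligible. Taking $s=r$ and $\delta=\eta$, a union bound over $O(N)$ functions proves parts 1 and 2.

For part 3, apply the same inequality to the entries of $\Xi$, with $s=\rho$ and a small constant $\delta$. By rotational symmetry in the tangent plane, the corresponding integral tends to $c\,\mathsf p(x)\Pi_x$ as $\rho\to0$, uniformly in $x$. So $\Xi$ is as close to this matrix as we wish. The threshold test therefore selects $\nu$ eigenvalues, and they are bounded below.

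The normal component of $v_l-x$ is $O(|v_l-x|^2)$. Hence $\|(I-\Pi_x)\Xi\|\lesssim\rho\operatorname{tr}\Xi\lesssim\rho$. Each of the $\nu$ selected eigenvectors thus has normal component $O(\rho)$, which proves part 3. $\square$

From now on we assume the conclusions of Lemma 1. In particular, every point of $\mathcal M$ has $\gtrsim\eta^{-2}$ samples within distance $2r$.

**Lemma 2.** *We have $\pi_j\asymp1/N$ and $\|Pf\|_\infty\lesssim r^{-\nu/2}\|f\|_2$ for all $f$. Moreover, $\|Lf-\mathcal Lf\|_\infty\lesssim\eta/\epsilon$ for every regular $f$, where*
$$
\mathcal L=\Delta-2(1-\lambda)\nabla\log\mathsf p\cdot\nabla+\sum_{j\ge1}\epsilon^jD_j. \tag{5}
$$
*The sum is finite, and $D_j$ is a differential operator of order at most $2j+2$ with coefficients bounded in $C^\infty$. The leading part of $D_1$ is $-\kappa\Delta^2$, where $\kappa=c_4/(12c_2)$.*

*Proof.* At a sample $x$, put $Sf(x)=(Nr^\nu)^{-1}\sum_lk(|v_l-x|^2/\epsilon)f(v_l)$. Extend a regular $f$ to $\mathbb R^n$ with the same bounds, using a fixed tubular neighborhood. By Taylor's formula, $f(y)$ is a polynomial in $(y-x)/r$ with bounded coefficients and degree less than $m$, up to an error $O((r/h)^m|(y-x)/r|^m)$. Since $m$ is even, Lemma 1 applies to both the polynomial and the error bound. By (1),
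$$
Sf(x)=r^{-\nu}\int_{\mathcal M}k(|y-x|^2/\epsilon)f(y)\mathsf p(y)\,dy+O(\eta).
$$

Near $x$, write $\mathcal M$ as a graph $y=x+\zeta+\Gamma(\zeta)\zeta$ over $T_x\mathcal M$, where $\Gamma(\zeta)=O(|\zeta|)$ is a linear map into the normal space. Use the coordinate $z=(I+\Gamma^{\mathsf T}\Gamma)^{1/2}\zeta=\zeta+O(|\zeta|^3)$. This chart depends smoothly on $x$, its metric is $I+O(|z|^2)$, and $|y-x|=|z|$ exactly.

Expand $f\mathsf p$ times the volume density in $z$, with remainder $O(h^{-m}|z|^m)$. Odd terms integrate to zero, and the tail of $k$ contributes an exponentially small error. We obtain
$$
Sf=\mathcal Kf+O(\eta),\qquad \mathcal Kf:=\sum_{0\le j<m/2}\epsilon^jK_j(\mathsf pf).
$$
Here $K_j$ is a fixed differential operator of order $2j$. Specifically, $K_0=c_0$, $K_1$ is $-\frac{c_2}2\Delta$ plus a function, and $K_2$ has leading part $\frac{c_4}{24}\Delta^2$.

Taking $f=1$ gives $\sigma_j\asymp Nr^\nu$, hence $\pi_j\asymp1/N$ and $P_{jl}\lesssim r^{-\nu}\pi_l$. The bound on $\|Pf\|_\infty$ follows from Jensen's inequality.

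Put $\mu=(\mathcal K1)^{-\lambda}$. Then $(S1)^{-\lambda}=\mu+O(\eta)$, and $S$ is bounded in the maximum norm. So $Pf=\mathcal K(\mu f)/\mathcal K\mu+O(\eta)$, and therefore $Lf=\mathcal Lf+O(\eta/\epsilon)$ with
$$
\mathcal Lf:=\frac{2c_0}{c_2\,\mathcal K\mu}\sum_{1\le j<m/2}\epsilon^{j-1}\big(fK_j(\mathsf p\mu)-K_j(\mathsf p\mu f)\big).
$$
The coefficients are smooth in $(x,\epsilon)$ up to $\epsilon=0$, where $\mathsf p\mu=c_0^{-\lambda}\mathsf p^{1-\lambda}$ and $\mathcal K\mu=c_0\mathsf p\mu$. Substituting $K_1$ and $K_2$ gives (5). $\square$

### II.D. Continuum dynamics of one wave packet

Let $e_1(s)=\dot x_s,\,e_2(s),\dots,e_\nu(s)$ be a parallel orthonormal frame along the geodesic. Fermi coordinates are given by
$$
y=(y_1,y')\longmapsto\exp_{x_{y_1}}\Big(\sum_{j\ge2}y_je_j(y_1)\Big).
$$
For every $t$ they form a chart on a ball of fixed radius about $(t,0)$, even if the geodesic meets itself. On the axis $y'=0$ the metric is Euclidean and its first derivatives vanish. Thus
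$$
g^{jl}=\delta_{jl}+O(|y'|^2),\qquad g^{11}=1+y'\cdot\Lambda(y_1)y'+O(|y'|^3)
$$
for a real symmetric matrix $\Lambda$, which we pad with a zero first row and column.

We use the moving, rescaled coordinate $Z=(y_1-t,y')/\tau$. Fix a smooth cutoff $0\le\chi\le1$ with small support, equal to $1$ near $0$.

A polynomial in $Z$ is *tame* if its degree is bounded and its coefficients are functions of $t$ bounded in $C^\infty([-T,T])$, uniformly in $h$. Finally, let
$$
B=ih\partial_t-1,
$$
with the derivative taken at a fixed point of $\mathcal M$. This operator is small on functions that oscillate like $e^{-it/h}$.

**Lemma 3.** *For every coherent state $\psi$ there is a function*
$$
w=\chi(\tau Z)\,e^{iZ_1/\tau}\big(a(t)+\tau f(t,Z)\big)\,G,\qquad G=e^{\frac i2Z\cdot H(t)Z}, \tag{6}
$$
*where $a$, $f$ and $Z\cdot HZ$ are tame, $|a|\asymp1$ and $\operatorname{Im}H\ge cI$. Uniformly on $\mathcal M$, and for each fixed $j\ge0$, it satisfies*
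$$
w(0)=\psi+O(\tau^m),\qquad \tau^{-j}B^jw\text{ is regular},\qquad B^j(\partial_t^2+\mathcal L)w=O(\tau^m/h). \tag{7}
$$

*Proof.* **The equation in the moving frame.** Derivatives of $e^{iZ_1/\tau}F(t,Z)$ act on $F$ by the rules
$$
h\partial_{y_j}\to i\delta_{j1}+\tau\partial_{Z_j},\qquad
h\partial_t\to h\partial_t-i-\tau\partial_{Z_1},\qquad
B\to i\tau(\tau\partial_t-\partial_{Z_1}).
$$
These rules give the second claim of (7) for any function of the form (6). They also transform the parts of $h(\partial_t^2+\mathcal L)$ as follows, where $J=\operatorname{diag}(0,1,\dots,1)$.

| Part | Action on $F$, omitting terms with a factor $\tau$ |
|---|---|
| $h(\partial_t^2-\partial_{y_1}^2)$ | $-2i\partial_t$ |
| $-h\sum_{j\ge2}\partial_{y_j}^2$ | $-\nabla\cdot J\nabla$ |
| the rest of $h\Delta$ | $Z\cdot\Lambda(t)Z$ |
| $-2h(1-\lambda)\nabla\log\mathsf p\cdot\nabla$ | $-2i(1-\lambda)\frac d{dt}\log\mathsf p(x_t)$ |
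| $h\sum_j\epsilon^jD_j$ | $-\kappa\epsilon/h^3$ |

For the last row, write $h\epsilon^jD_j=(\epsilon^j/h^{2j+1})\,h^{2j+2}D_j$. Since $\alpha\ge1$, the prefactor is $O(h^{j-1})$. The last two rows thus add up to a function $\omega(t)$ that is bounded with all its derivatives.

Taylor-expand the coefficients about $y=(t,0)$. Then $h(\partial_t^2+\mathcal L)$ acts on $F$ as
$$
\mathcal T+\tau\mathcal V+\tau^m\mathcal E,\qquad
\mathcal T=-2i\partial_t-\nabla\cdot J\nabla+Z\cdot\Lambda Z+\omega. \tag{8}
$$
Here $\mathcal V$ and $\mathcal E$ are differential operators in $(t,Z)$. The coefficients of $\mathcal V$ are tame polynomials. Those of $\mathcal E$ come from Taylor remainders, so they and their derivatives are $O((1+|Z|)^C)$ in the chart.

**The initial value.** Let $H(0)$ be the Hessian of $\phi$ at $y=0$. By (2), $\operatorname{Im}H(0)\ge cI$, and near $x_0$,
$$
\psi=e^{iZ_1/\tau}G(0,Z)e^{i\Theta},\qquad |\Theta|\lesssim\tau(1+|Z|)^3 .
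$$
Taylor's formula shows that $\Theta$ is $\tau$ times a tame polynomial, plus $O(\tau^m|Z|^{m+2})$.

On $|Z|\le\tau^{-1/3}$ the function $\Theta$ is bounded. Expanding the exponential there gives $e^{i\Theta}=1+\tau f_*+O(\tau^m(1+|Z|)^C)$ with $f_*$ tame. Outside this ball, both $\psi$ and any function (6) at $t=0$ are smaller than every power of $h$. So the first claim of (7) holds provided that $a(0)=1$ and $f(0,\cdot)=f_*$.

**The Gaussian.** For symmetric $H$ and any polynomial $f$, differentiation gives
$$
G^{-1}\mathcal T(fG)=-2i\partial_tf-\nabla\cdot J\nabla f-2i(JHZ)\cdot\nabla f+(\omega-i\operatorname{tr}JH)f+\big(Z\cdot(\dot H+HJH+\Lambda)Z\big)f. \tag{9}
$$
To remove the last term, solve the linear system
$$
\dot X=JY,\qquad \dot Y=-\Lambda X,\qquad X(0)=I,\quad Y(0)=H(0).
$$
Both $X^{\mathsf T}Y-Y^{\mathsf T}X$ and $X^*Y-Y^*X$ have derivative zero, so they equal $0$ and $2i\operatorname{Im}H(0)$ respectively. The second identity gives $|z|^2\lesssim|Xz|\,|Yz|$ for $z\in\mathbb C^\nu$. Since $X$ and $Y$ are bounded, $X^{-1}$ exists and is bounded.

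Put $H=YX^{-1}$. Then $H$ is symmetric, $\dot H+HJH+\Lambda=0$, and $\operatorname{Im}H=(X^{-1})^*\operatorname{Im}H(0)X^{-1}\ge cI$.

**The polynomial.** No remaining term in (9) raises the degree. For tame $\tilde f$, the equation $\mathcal T(fG)=\tilde fG$ is therefore a finite system of linear ordinary differential equations for the coefficients of $f$. It has a tame solution for every tame initial value. Solve successively
$$
\mathcal T(f_0G)=0,\qquad \mathcal T(f_jG)=-\mathcal V(f_{j-1}G)\quad(1\le j<m), \tag{10}
$$
with initial values $1,f_*,0,\dots,0$. The first solution is
$$
f_0=a(t)=\exp\int_0^t\frac{\omega-i\operatorname{tr}JH}{2i}\,ds, \tag{11}
$$
so $|a|\asymp1$.

For $F=G\sum_{j<m}\tau^jf_j$, the equations (10) telescope to $(\mathcal T+\tau\mathcal V)F=\tau^m\mathcal V(f_{m-1}G)$. Hence (8) applied to $F$ is $O(\tau^m)$, together with its derivatives in $(t,Z)$. Terms in which $\chi$ is differentiated are supported where $|Z|\gtrsim1/\tau$, and are exponentially small. This proves the last claim of (7). $\square$

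### II.E. From the wave equation to the propagator

**Lemma 4.** *For $|t|\le T$, we have $\|u-w\|_2\lesssim hr^{\nu/2+1}$ and $\|u-w\|_\infty\lesssim h$.*

*Proof.* On $[-1,1]$ the binomial series gives $1-\sqrt{1-s}=\sum_{j\ge1}a_js^j$, with $a_j>0$ and $\sum_j a_j=1$. Thus
$$
A:=\sqrt L=\Omega(I-Q),\qquad Q=\sum_{j\ge1}a_jP^j,
$$
and $Q$ is a stochastic matrix. Since $\Omega\asymp1/r$, we have for every vector $f$
$$
\|Af\|_\infty\lesssim r^{-1}\|f\|_\infty,\qquad
\|f\|_\infty\le\|(I+hA)f\|_\infty,\qquad
\|Qf\|_\infty\lesssim r^{-\nu/2}\|f\|_2. \tag{12}
$$
The second inequality is the maximum principle, and follows from $(1+h\Omega)f=(I+hA)f+h\Omega Qf$. The third follows from Lemma 2, since $Q$ is $P$ times a contraction for $\|\cdot\|_2$.

Consider the residuals $R_1=(i\partial_t-A)w$ and $R_2=(\partial_t^2+L)w$. Lemma 2 applied to $B^jw$, together with (7), gives $\|B^jR_2\|_\infty\lesssim\eta/\epsilon$. The identity $(i\partial_t+A)R_1=-R_2$ can be written as
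$$
(I+hA)R_1=-hR_2-BR_1 .
$$
Apply $B^j$ and the maximum principle to get $\|B^jR_1\|_\infty\le h\|B^jR_2\|_\infty+\|B^{j+1}R_1\|_\infty$. By (7) and (12), $B^mR_1=(h^{-1}(B+1)-A)B^mw$ is $O(\tau^m/r)$. Chaining these inequalities for $0\le j<m$ gives
$$
\|R_1\|_\infty\lesssim h\eta/\epsilon+\tau^m/r\lesssim hr^{\nu/2+1}.
$$

The error $E=w-u$ satisfies $i\partial_tE-AE=R_1$ and $E(0)=O(\tau^m)$. Duhamel's formula and unitarity give the first bound of the lemma.

For the second, write the same equation as $i\partial_tE-\Omega E=R_1-\Omega QE$. By (12) and the first bound, the right side is $O(h)$ at every sample. Since $\Omega$ is a real number, integrating this scalar equation at each sample gives $\|E\|_\infty\lesssim h$. $\square$

### II.F. Extracting geodesics

*Proof of Proposition 1.* **The prepared states.** In the extrinsic case $|p_0-\xi|\lesssim|v'-x_0|\le2r\lesssim h$, and (2) follows.

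For LPCA at any sample $x$, Lemma 1 and (3) give
$$
|\breve O(y-y')|\gtrsim|y-y'|\qquad(y,y'\in\mathcal N_x). \tag{13}
$$
This is the required lower bound on $\operatorname{Im}\phi$. The unit vector $\breve O^{\mathsf T}p_0$ has normal component $O(\rho)$. Its tangential component is $\nabla\phi(x_0)$, which therefore has length $1+O(\rho^2)=1+O(h)$. So (2) holds again.

**Expectations.** Let $\|b\|_{C^2}\lesssim1$ and $F=|w|^2b$. By (6), $|F|+\tau|\nabla F|\lesssim e^{-c|x-x_t|^2/h}$. We replace $u$ by $w$ using Lemma 4, and then compare sum and integral cell by cell using Lemma 1. This gives
$$
\Big|\frac1N\sum_j|u(t,v_j)|^2b(v_j)-\int F\mathsf p\Big|\lesssim\|u-w\|_2+(r/\tau+\eta)\tau^\nu\lesssim h\tau^\nu .
$$
In the coordinate $Z$, up to an exponentially small error,
$$
\int F\mathsf p=\tau^\nu|a|^2\mathsf p(x_t)\int_{|Z|\le c/\tau}e^{-Z\cdot(\operatorname{Im}H)Z}\big(1+O(\tau(1+|Z|)^C)\big)\,b\,dZ .
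$$
For $b=1$ this is $\asymp\tau^\nu$. If instead $b(x_t)=0$, then $b=\tau\,\ell\cdot Z+O(h|Z|^2)$ for a bounded vector $\ell$. The linear term integrates to zero against the even Gaussian, so the whole expression is $O(h\tau^\nu)$. Applying this to $b-b(x_t)$ and dividing by the case $b=1$ proves (4).

In particular,
$$
\sum_jq_jv_j=x_t+O(h),\qquad \sum_jq_j|v_j-x_t|^2\lesssim h. \tag{14}
$$

**The extrinsic mean.** Choose a sample $v_*$ within $2r$ of $x_t$. By (14) it is within $O(h)$ of the mean. So is the nearest sample, which is therefore within $O(h)$ of $x_t$.

**The maximum.** The function $|w|$ has Lipschitz constant $O(1/\tau)$, and $r/\tau\lesssim h$. Since $|u(t,\hat x_t)|\ge|u(t,v_*)|$, Lemma 4 gives $|w(t,\hat x_t)|\ge|w(t,x_t)|-Ch$. As $|w(t,x_t)|\asymp1$, the point $\hat x_t$ lies in the chart. Let $Z$ be its coordinate and put $s=\min(|Z|,1)$. By (6),
$$
1-Ch\le\frac{|w(t,\hat x_t)|}{|w(t,x_t)|}\le e^{-c|Z|^2}+C\tau s\le1-c's^2+C\tau s .
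$$
Hence $s^2\lesssim\tau s+\tau^2$, so $|Z|\lesssim\tau$ and $d_g(\hat x_t,x_t)\lesssim h$.

**The LPCA mean.** By the last step, $\mathcal N_{\hat x_t}$ contains a ball of fixed radius about $x_t$. By (14), the mass of $q$ outside it is $O(h)$, and the local mean equals $\breve Ox_t+O(h)$. Comparison with $v_*$ gives $|\breve O(\check x_t-x_t)|\lesssim h$, and (13) completes the proof. $\square$

The second estimate in (14) is the localization of the discrete wave at radius $O(\sqrt h)$ described in the main text of [1].

## III. APPLICATIONS

### III.A. Comparison with the continuum propagator

The same packet identifies the difference between $u(t)$ and $U^t\psi$, where $U^t=e^{-it\sqrt\Delta}$.

**Proposition 2.** *Let $\psi$ be a regular coherent state, such as the extrinsic one. On the event of Proposition 1, for $|t|\le T$,*
$$
\|u(t)-\theta(t)U^t\psi\|_\infty\lesssim\sqrt h,\qquad
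\theta(t)=\Big(\frac{\mathsf p(x_0)}{\mathsf p(x_t)}\Big)^{1-\lambda}\exp\Big(\frac{i\kappa t\epsilon}{2h^3}\Big).
$$
*If $\alpha\ge2$, and either $\lambda=1$ or $\mathsf p$ is constant, then $\|u(t)-U^t\psi\|_\infty\lesssim h$.*

*Proof.* Carry out Lemma 3 with $\Delta$ in place of $\mathcal L$. This gives a packet $w^0$ with the same $H$ and with $\omega=0$.

Repeat the proof of the first bound of Lemma 4 in $L^2(\mathcal M)$, with $A=\sqrt\Delta$. In place of (12), use $\|Af\|=\|\nabla f\|$ and $\|f\|\le\|(I+hA)f\|$. There is no sampling error, so $E=w^0-U^t\psi$ satisfies $\|E\|_{L^2}\lesssim\tau^m/h$. Also $\|E\|_{H^\nu}\lesssim h^{-\nu}$, because $U^t$ preserves Sobolev norms. Since $m\ge3\nu+9$, the Gagliardo–Nirenberg inequality gives
$$
\sup_{\mathcal M}|E|\lesssim\|E\|_{L^2}^{1/2}\|E\|_{H^\nu}^{1/2}\lesssim h .
$$

By (11), the leading amplitudes of $w$ and $w^0$ have ratio $\exp\int_0^t\omega/(2i)=\theta(t)$. So $w=\theta w^0+O(\tau)$, and Lemma 4 gives the first claim.

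Under the extra hypotheses the drift in (5) vanishes, and $\epsilon^j/h^{2j+1}\lesssim h$ for all $j\ge1$. Thus $\omega$ and the coefficients of $\tau\mathcal V$ differ by $O(h)$ between the two constructions. By (10), so do the coefficients of $f_0$ and $\tau f_1$. All later terms carry a factor $\tau^2=h$, so $w=w^0+O(h)$. $\square$

### III.B. Model examples

The proof shows that $|U^t\psi|\asymp1$ at the sample nearest to $x_t$. Uniform agreement of $u(t)$ with $U^t\psi$ therefore fails whenever $\theta(t)$ stays away from $1$. This happens on a uniformly sampled circle with $\epsilon=h^3$ and $k(s)=e^{-s}$, where $\theta(t)=e^{it/16}$. It also happens for every $\alpha$ when $\lambda=0$ and $\mathsf p(x_t)\ne\mathsf p(x_0)$. The recovery of geodesics is unaffected, because a scalar factor cancels in $q$.

To see that Proposition 1 needs a constant, take the unit circle with arclength $s$ and density proportional to $e^{3\sin s}$. Let $\alpha>1$ and $t=0$, and prepare the extrinsic state at the sample nearest to $s=0$. The weight $|\psi|^2$ is asymptotically Gaussian with variance $h/2$. The relative error in replacing sums by integrals is $O(r/\tau+\eta)=o(h)$. So the mean is displaced along the circle by $\frac h2(\log\mathsf p)'(0)+o(h)$. Rounding to a sample changes this by $O(r)=o(h)$, and hence $d_g(\check x_0,x_0)=(3/2+o(1))h$.

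## IV. RELATED WORK

The algorithm, the scaling $\epsilon=h^{2+\alpha}$ and the recovery theorem are due to Kumar and Sarovar [1, 3], building on Kumar [2]. We know of no other proof. Their route passes through a quantum-classical correspondence for general pseudodifferential observables. That result is of independent interest, and we neither use nor reprove it. The last step of Lemma 4, in which one averaging step turns a mean-square bound into a uniform one, parallels their Nyström estimate.

The packet of Lemma 3 is a classical Gaussian beam. The Riccati equation and its solution by conserved Wronskians are standard; see Ralston [4]. Correcting a Gaussian by polynomials is familiar from Hagedorn [5] and Combescure and Robert [6]. Localized waves and Gaussian beams for finite difference schemes were constructed by Marica and Zuazua [7] and Biccari and Zuazua [8]. These works on grids are the closest in method to ours.

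Two further ideas come from numerical analysis. Replacing $L$ by (5) is the method of modified equations [9]. Using an approximate solution of high order to absorb a polynomial loss between norms goes back to Strang [10]. The formula $\sqrt{I-P}=I-Q$ is an instance of discrete subordination [11].

The first terms of the expansion in Lemma 2 appear in [12, 13]. Taylor expansion was used to make graph Laplacian estimates uniform in the test function by Giné and Koltchinskii [14] and by Calder [15]. Part 3 of Lemma 1 is a crude form of the LPCA estimate of Singer and Wu [16]. For the heat semigroup, Cheng and Wu [17] recently proved uniform convergence from samples, also without using spectral convergence.

What we add is the combination of these tools on a random point cloud, and in particular the iteration in Lemma 4, which removes the need to analyze $\sqrt L$ asymptotically.
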